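# Sparse Signal Approximation via Penalties with Two-Sided Separable Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selesnick and Farshchian constructed non-convex penalties that keep a least-squares objective convex and are bounded below by a separable penalty. We add a third property: a separable upper bound, scaled by the conditioning of the support. For every non-zero matrix we give a closed-form penalty with all three properties. No penalty has a better constant when the matrix is wide with unit-norm columns in general position and the univariate penalty is slowly varying. For $M\times N$ Fourier tight frames and supports of size at most $k$, with conditioning measured on $k$ rows, we obtain the constant $(M+1-k)/M$. This is optimal, for slowly varying penalties, when $M+1-k$ divides $N$ and $M+1$. In contrast, when $N\geqslant 2.5M$, both the original penalty and the generalized minimax-concave penalty grow linearly along a two-sparse vector.**

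***Index Terms*—sparse approximation, non-separable penalty, convex function, tight frame**

## I. Introduction

A sparse approximate solution of $y=Ax$, where $A$ has size $M\times N$, can be sought by minimizing

$$F(x)=\tfrac12\|y-Ax\|_2^2+\lambda\,\psi(x),\qquad \lambda>0. \tag{1}$$

Large coefficients are shrunk least when the penalty $\psi$ grows slowly. The model for this behavior is the separable penalty

$$P_c(x)=\sum_n\phi_c(x_n),\qquad \phi_c(t)=\phi(ct)/c,\quad \phi_0(t)=|t|,$$

where $\phi$ is, for instance, logarithmic or bounded. For wide $A$, such a penalty generally makes $F$ non-convex.

Selesnick and Farshchian [1, Theorem 2] found non-separable penalties for which $F$ is convex and

$$\psi(x)\geqslant P_{\|A\|_2^2/\lambda}(x)\quad\text{for all }x. \tag{2}$$

They call a penalty satisfying (2) *well formed*. Their theorem keeps $\psi$ from being too small, but it does not say that $\psi$ inherits the slow growth of $\phi$. In general it does not, even on sparse vectors.

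This paper supplies the missing inequality. Theorem 2, the main result, gives penalties for which $F$ is convex and

$$P_{\|A\|_2^2/\lambda}(x)\;\leqslant\;\psi(x)\;\leqslant\;P_{\kappa(V,S)/\lambda}(x). \tag{3}$$

Here $S$ is the support of $x$, $V$ is a matrix parameter, and $\kappa(V,S)$ is the least eigenvalue of the Gram matrix of the columns of $V$ indexed by $S$. We study two choices.

1. For any $A\neq0$ we may take $V=\sqrt{c}\,A$ with $c=\|A\|_2^2/(N\max_n\|a_n\|_2^2)$. If $A$ is wide with unit-norm columns in general position, no penalty admits a larger $c$ (Theorem 3).
2. For a Fourier frame we may take $V=\sqrt{c}\,A^{[k]}$ with $c=(M+1-k)/M$, where $A^{[k]}$ consists of the first $k$ rows, normalized. On a uniform grid with $N>M$, no penalty admits a larger $c$ on $k$-sparse vectors, provided $M+1-k$ divides $N$ and $M+1$ (Theorem 4).

Both optimality statements assume that $\phi$ is slowly varying, as are the five examples in [1]. They apply to all well-formed penalties that make $F$ convex, whatever their form or computational cost.

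### A. Related work

Convexity-preserving penalties go back to Blake and Zisserman [2] and Nikolova [3]. The closest successor of [1] is Selesnick's generalized minimax-concave (GMC) penalty [4], which builds on the minimax-concave (MC) penalty [5]. It satisfies (2) for the MC penalty by [4, Proposition 10]. Extensions appear in [6]–[8], and statistical error bounds in [9]. When based on the $\ell_1$ norm, these constructions subtract from it a function of $Ax$. Proposition 2 shows that this form is incompatible with the upper bounds above.

Our penalty is instead a maximum over matrix contractions. Suprema of concave quadratics also underlie GMC and the quadratic envelope of Carlsson [10]. Here the weights of the $\ell_1$ term and the quadratic term vary together.

Several ingredients are borrowed. For Fourier frames we use the Hankel factorization behind Prony's method and MUSIC [11], which is also used for separation-free recovery in [12]. Weights derived from the MUSIC noise subspace appear in [13], where they are computed from the data beforehand. Our penalty does not depend on $y$. The pairs of matrices in Section III resemble Pellikaan's error-correcting pairs [14]. The scalar identity used in Lemma 2 is standard in reweighted methods such as SPICE [15].

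### B. Notation

Vectors and matrices are real or complex; Fourier frames are complex. The columns of $A,U,V$ are $a_n,u_n,v_n$, and $V_S$ is the submatrix with columns in $S$. Thus $\kappa(V,S)=\lambda_{\min}(V_S^{\mathsf H}V_S)$. The standard basis vectors are $e_n$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. A *contraction* is a square matrix $C$ with $\|C\|_2\leqslant1$. A matrix with $M$ rows has columns in *general position* if any $M$ of them are linearly independent. We write $t_+=\max(t,0)$.

## II. Univariate Penalties

Throughout, $\phi$ has the following property, which is implied by Property 1 of [1].

**Property 1.** *The function $\phi\colon\mathbb R\to\mathbb R$ is continuous and even, with $\phi(0)=0$. On $(0,\infty)$ its derivative exists and is non-negative, non-increasing and convex. Moreover, $\phi'(0^+)=1$ and $t^2/2+\phi(t)$ is convex.*

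For complex $t$ we set $\phi(t)=\phi(|t|)$. We call $\phi$ *slowly varying* if $\phi(ct)/\phi(t)\to1$ as $t\to\infty$ for every $c>0$. By concavity, this forces $\phi(t)/t\to0$. The logarithmic penalty is slowly varying. So are the rational, arctangent, exponential and MC penalties, since they are bounded.

The scaled MC penalty is

$$m_b(t)=\max_{0\leqslant r\leqslant|t|}\Big\{r-\frac b2r^2\Big\},\qquad b\geqslant0. \tag{4}$$

The next lemma is a version of [1, Lemma 1] with a measure in place of a density. It needs no additional smoothness.

**Lemma 1.** *There is a probability measure $\mu$ on $[0,\infty)$ with $\int b\,d\mu(b)\leqslant1$ such that*

$$\phi_c(t)=\int m_{bc}(t)\,d\mu(b)\quad\text{for all }c\geqslant0. \tag{5}$$

*In particular, $\phi_c(t)$ is non-increasing in $c$.*

*Proof.* Since $\phi'$ is convex, non-increasing and non-negative,
$$\phi'(t)=\phi'(\infty)+\int_{(0,\infty)}(a-t)_+\,d\pi(a),\qquad t>0,$$
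where the measure $\pi\geqslant0$ is the second derivative of $\phi'$. Let $\mu$ be the image of $a\,d\pi(a)$ under $b=1/a$, together with mass $\phi'(\infty)$ at $b=0$. Then $\phi'(t)=\int(1-bt)_+\,d\mu(b)$. Letting $t\to0$ shows that $\mu$ has mass one.

Convexity of $t^2/2+\phi(t)$ gives $\phi'(t)\geqslant1-t$. This says $\int\min(b,1/t)\,d\mu\leqslant1$, and monotone convergence gives $\int b\,d\mu\leqslant1$. Finally, $m_b'(t)=(1-bt)_+$ for $t>0$, so integration and scaling give (5). □

## III. Multivariate Penalties

Let $U$ be an $L\times N$ matrix with unit-norm columns, and let $V$ be any matrix with $N$ columns. Define

$$H(x)=U\operatorname{diag}(x)V^{\mathsf T}=\sum_nx_nu_nv_n^{\mathsf T},\qquad \alpha=\max_n\|v_n\|_2.$$

**Definition 1.** *For $b\geqslant0$, let*

$$\Psi_b(x)=\max_{\|C\|_2\leqslant1}\Big\{\sum_n\|Cu_n\|_2\,|x_n|-\frac b2\|CH(x)\|_F^2\Big\}, \tag{6}$$

*where $C$ has size $L\times L$.*

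In (4) the number $|t|$ is contracted to $r$. In (6) one contraction acts on all the vectors $x_nu_n$ at once.

**Proposition 1.** *The function $\Psi_b$ has the following properties.*

1. *$\Psi_b(x)+\frac b2\|H(x)\|_F^2$ is convex in $x$.*
2. *$\|x\|_1-\frac b2\|H(x)\|_F^2\leqslant\Psi_b(x)\leqslant\|x\|_1$.*
3. *$\Psi_b(tx)\leqslant\Psi_b(x)$ for $0\leqslant t\leqslant1$.*

*Proof.* For each contraction $C$, the quadratic form $\|H(x)\|_F^2-\|CH(x)\|_F^2$ is non-negative. So the function in item 1 is a maximum of convex functions. Item 2 follows from the choice $C=I$ and from $\|Cu_n\|_2\leqslant1$. For item 3, the expression in (6) has the same value at $(tx,C)$ as at $(x,tC)$. □

**Lemma 2.** *For $0\preccurlyeq W\preccurlyeq I$ and $t\in(0,\infty)^N$, define*

$$\Lambda(W,t)=\sum_n\Big(\frac{|x_n|^2}{t_n}+t_n\,u_n^{\mathsf H}Wu_n\Big)-b\operatorname{tr}\big(WH(x)H(x)^{\mathsf H}\big).$$

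*Then $2\Psi_b(x)=\inf_t\max_W\Lambda(W,t)$.*

*Proof.* Put $W=C^{\mathsf H}C$ in (6) and use $2|a|\sqrt p=\inf_{t>0}(|a|^2/t+tp)$ for $p\geqslant0$. This gives $2\Psi_b(x)=\max_W\inf_t\Lambda$. The function $\Lambda$ is continuous, affine in $W$ and convex in $t$. Both domains are convex, and that of $W$ is compact. Under these conditions Sion's minimax theorem [16] allows the two operations to be exchanged. □

We can now enclose $\Psi_b$ between two separable functions.

**Theorem 1.** *Let $x\neq0$ have support $S$, and let $\nu=b\,\alpha^2\|U\|_2^2$. Then*

$$\sum_nm_\nu(x_n)\leqslant\Psi_b(x)\leqslant\sum_nm_{b\kappa(V,S)}(x_n). \tag{7}$$

*Proof.* We begin with the upper bound. Fix a contraction $C$, and let $R$ have columns $r_n=x_nCu_n$, $n\in S$. Then $CH(x)=RV_S^{\mathsf T}$. Working row by row gives $\|RV_S^{\mathsf T}\|_F^2\geqslant\kappa(V,S)\|R\|_F^2$. Hence the expression in (6) is at most
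$$\sum_{n\in S}\Big(\|r_n\|_2-\frac{b\,\kappa(V,S)}2\|r_n\|_2^2\Big).$$
Since $\|r_n\|_2\leqslant|x_n|$, the upper bound follows from (4).

For the lower bound, set $\eta=b\alpha^2$. If $\eta=0$, both sides equal $\|x\|_1$, so assume $\eta>0$. The definition of $\nu$ gives

$$\nu^{-1}UU^{\mathsf H}\preccurlyeq\eta^{-1}I. \tag{8}$$

By Lemma 2 it suffices to find a suitable $W$ for each $t$. Put $p_n=\min(t_n,1/\nu)$ and $q_n=\max(t_n,1/\nu)$, and choose

$$W=\Big(I+\eta\sum_n(t_n-1/\nu)_+\,u_nu_n^{\mathsf H}\Big)^{-1}.$$

Clearly $0\preccurlyeq W\preccurlyeq I$.

Let $Q=\operatorname{diag}(q)$. By (8) we have $W^{-1}\succcurlyeq\eta\,UQU^{\mathsf H}$, and so $\|W^{1/2}UQ^{1/2}\|_2^2\leqslant1/\eta$. Therefore

$$b\,\|W^{1/2}H(x)\|_F^2\leqslant\frac b\eta\,\|Q^{-1/2}\operatorname{diag}(x)V^{\mathsf T}\|_F^2\leqslant\sum_n\frac{|x_n|^2}{q_n}. \tag{9}$$

Next, $t_n=p_n+(t_n-1/\nu)_+$ and $\|u_n\|_2=1$, so

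$$\begin{aligned}\sum_nt_n\,u_n^{\mathsf H}Wu_n&=\sum_np_n\,u_n^{\mathsf H}Wu_n+\eta^{-1}\operatorname{tr}(I-W)\\&=\sum_np_n+\operatorname{tr}\Big[(I-W)\Big(\eta^{-1}I-\sum_np_nu_nu_n^{\mathsf H}\Big)\Big]\geqslant\sum_np_n.\end{aligned} \tag{10}$$

The last step holds because both factors are positive semidefinite, the second by (8) and $p_n\leqslant1/\nu$.

Observe that $1/t_n-1/q_n=1/p_n-\nu\geqslant0$. Combining (9) and (10), for any numbers $0\leqslant r_n\leqslant|x_n|$ we obtain

$$\Lambda(W,t)\geqslant\sum_n\Big[|x_n|^2\Big(\frac1{p_n}-\nu\Big)+p_n\Big]\geqslant\sum_n\Big[\frac{r_n^2}{p_n}+p_n-\nu r_n^2\Big]\geqslant\sum_n(2r_n-\nu r_n^2).$$

Maximizing over the $r_n$ gives $\Lambda(W,t)\geqslant2\sum_nm_\nu(x_n)$. □

## IV. Sparse Regularization

### A. A penalty with two separable bounds

**Theorem 2.** *Let $\phi$ satisfy Property 1, let $\mu$ be as in Lemma 1, and let $\lambda>0$. Let $U$ have unit-norm columns, and suppose that*

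$$\|H(x)\|_F\leqslant\|Ax\|_2\ \text{ for all }x, \tag{11}$$

$$\alpha\,\|U\|_2\leqslant\|A\|_2. \tag{12}$$

*Define*

$$\psi(x)=\int\Psi_{b/\lambda}(x)\,d\mu(b). \tag{13}$$

*Then, for every $y$, the function $F$ in (1) is convex and has a minimizer. The penalty is well formed, and every $x\neq0$ with support $S$ satisfies both bounds in (3). Furthermore, $\psi$ is non-decreasing along rays from the origin, and*

$$\|x\|_1-\frac1{2\lambda}\|Ax\|_2^2\leqslant\psi(x)\leqslant\|x\|_1. \tag{14}$$

*Proof.* Let $\bar b=\int b\,d\mu\leqslant1$, and write
$$F(x)=\Big[\tfrac12\|y-Ax\|_2^2-\tfrac{\bar b}2\|H(x)\|_F^2\Big]+\lambda\int\Big[\Psi_{b/\lambda}(x)+\frac b{2\lambda}\|H(x)\|_F^2\Big]d\mu(b).$$
The first bracket is convex by (11), and the integrand is convex by Proposition 1.

Integrating (7), with $b/\lambda$ in place of $b$, and using (5) gives
$$P_{\alpha^2\|U\|_2^2/\lambda}(x)\leqslant\psi(x)\leqslant P_{\kappa(V,S)/\lambda}(x).$$
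Since $P_c$ is non-increasing in $c$, condition (12) yields (3). Monotonicity along rays and (14) follow by integrating Proposition 1.

On a sublevel set of $F$, both $Ax$ and $\psi(x)$ are bounded because $\psi\geqslant0$. By (14), so is $x$. A finite convex function is continuous, so a minimizer exists. □

Condition (11) is the condition $B^{\mathsf H}B\preccurlyeq A^{\mathsf H}A$ of [1], applied to the matrix $B$ with columns $u_n\otimes v_n$. Multiplying $V$ by $\sqrt\gamma$, with $0<\gamma\leqslant1$, provides a counterpart of the parameter $\gamma$ there. If $A=V=\rho I$ and $U=I$, the two bounds in (3) coincide and we recover the separable penalty.

### B. A constraint on every penalty

Convexity of $F$ makes $\psi$ convex on each affine set $\{x:Ax=\text{const}\}$. Together with (2), this limits how small an upper bound can be.

**Lemma 3.** *Let $A\neq0$ and let $\phi$ be slowly varying. Let $\psi$ be any real-valued, well-formed penalty for which $F$ is convex. Suppose that $x,z^{(1)},\dots,z^{(J)}$ have the same image under $A$, and that their supports cover all $N$ indices. If $\psi(tz^{(j)})=O(\phi(t))$ as $t\to\infty$ for each $j$, then*

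$$\liminf_{t\to\infty}\frac{\psi(tx)}{\phi(t)}\geqslant\frac{N\lambda}{\|A\|_2^2}.$$

*Proof.* Choose a convex combination $z$ of the $z^{(j)}$ with $z_n\neq0$ for every $n$ outside the support of $x$. This is possible because each such $n$ excludes only a proper linear subspace of weights. For small $\varepsilon>0$, the vector $w=(1-\varepsilon)x+\varepsilon z$ has no zero entry. By (2) and slow variation,
$$\psi(tw)\geqslant\big(N\lambda/\|A\|_2^2+o(1)\big)\,\phi(t).$$
Convexity of $\psi$ on $\{v:Av=tAx\}$ gives, for large $t$,
$$\psi(tw)\leqslant(1-\varepsilon)\psi(tx)+\varepsilon K\phi(t),$$
with $K$ independent of $\varepsilon$. Divide by $\phi(t)$, let $t\to\infty$, and then let $\varepsilon\to0$. □

We will apply the lemma through an elementary fact. If a wide matrix with $r$ rows has columns in general position, then each column is a combination of any $r$ others, with all $r$ coefficients non-zero.

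### C. Arbitrary matrices

**Theorem 3.** *Let $A\neq0$ and $c_A=\|A\|_2^2/(N\max_n\|a_n\|_2^2)$. Define*

$$\psi(x)=\frac{\lambda\|x\|_1^2}{c_A\|Ax\|_2^2}\;\phi\Big(\frac{c_A\|Ax\|_2^2}{\lambda\|x\|_1}\Big), \tag{15}$$

*with $\psi(x)=\|x\|_1$ when $Ax=0$.*

1. *The function $F$ is convex and $\psi$ is well formed. With $c=c_A$, every $x\neq0$ with support $S$ satisfies*
$$\psi(x)\leqslant P_{c\,\kappa(A,S)/\lambda}(x). \tag{16}$$
2. *Suppose that $\phi$ is slowly varying, $N>M$, and the columns of $A$ have unit norm and are in general position. Then no well-formed penalty that makes $F$ convex satisfies (16) with $c>c_A$.*

*Proof.* Take $L=1$, $U=(1,\dots,1)$ and $V=\sqrt{c_A}\,A$. Then $\|H(x)\|_F^2=c_A\|Ax\|_2^2$. Since $\|A\|_2\leqslant\|A\|_F$, we have $c_A\leqslant1$, which gives (11). Condition (12) holds with equality.

The contraction in (6) is now a scalar. For $x\neq0$ it follows that $\Psi_b(x)=m_{br}(\|x\|_1)$, where $r=c_A\|Ax\|_2^2/\|x\|_1^2$. By (5), the penalty (13) equals $\phi_{r/\lambda}(\|x\|_1)$, which is (15). Theorem 2 proves item 1.

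For item 2, let a penalty satisfy (16) with some $c>0$. Take $x=e_1$, and let the $z^{(j)}$ be the representations of $a_1$ by $M$ other columns. Their supports cover all the other indices. Each support has $\kappa>0$, so (16) gives $\psi(tz^{(j)})=O(\phi(t))$. It also gives $\psi(te_1)\leqslant(\lambda/c)\phi(ct/\lambda)$. Lemma 3 yields $\lambda/c\geqslant N\lambda/\|A\|_2^2$, that is, $c\leqslant c_A$. □

For a tight frame with unit-norm columns, $c_A=1/M$.

### D. Fourier frames

For Fourier frames the constant improves when the supports are restricted. Given distinct $\theta_0,\dots,\theta_{N-1}\in[0,2\pi)$, define

$$A^{[r]}_{l,n}=r^{-1/2}e^{\mathrm il\theta_n},\qquad0\leqslant l<r.$$

These Vandermonde matrices have unit-norm columns in general position. On the *uniform grid* $\theta_n=2\pi n/N$ with $N\geqslant M$, the columns of $A^{[M]}$ form a tight frame, and $\|A^{[M]}\|_2^2=N/M$.

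**Theorem 4.** *Let $A=A^{[M]}$, $1\leqslant k\leqslant M$ and $L=M+1-k$. Define $\psi$ by (13) with*

$$U=A^{[L]},\qquad V=\sqrt{L/M}\;A^{[k]}.$$

1. *The function $F$ is convex and $\psi$ is well formed. With $c=L/M$, every $x\neq0$ whose support $S$ has at most $k$ elements satisfies*
$$\psi(x)\leqslant P_{c\,\kappa(A^{[k]},S)/\lambda}(x), \tag{17}$$
*and $\kappa(A^{[k]},S)>0$ for all such $S$.*
2. *Suppose that $\phi$ is slowly varying, the grid is uniform, $N>M$, and $L$ divides both $N$ and $M+1$. Then no well-formed penalty that makes $F$ convex satisfies (17) with $c>L/M$.*

*Proof.* The $L\times k$ matrix $H(x)$ has entries $k^{-1/2}(Ax)_{l+l'}$. Each entry of $Ax$ occurs at most $k$ times, which proves (11). Also, $\alpha U=\sqrt{L/M}\,A^{[L]}$ consists of the first $L$ rows of $A$, which proves (12). Item 1 follows from Theorem 2.

For item 2, write $N=LN'$ and $k=Lk'$. Then $M+1=L(k'+1)$ and $N'>k'$. For $0\leqslant j<N'$ define the $L$-sparse vector

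$$x^{(j)}=\sum_{r=0}^{L-1}e^{2\pi\mathrm ir/L}\,e_{j+N'r}.$$

The supports of these vectors partition the index set. Summing a geometric series shows that $(Ax^{(j)})_l=0$ unless $l=pL-1$ with $1\leqslant p\leqslant k'$. For those $l$,

$$(Ax^{(j)})_{pL-1}=LM^{-1/2}\,e^{-2\pi\mathrm ij/N}\,e^{2\pi\mathrm ipj/N'}.$$

After deleting zero rows, the vectors $Ax^{(j)}$ are therefore non-zero multiples of the columns of a $k'\times N'$ Vandermonde matrix with distinct nodes. Hence $Ax^{(0)}$ is a combination of any $k'$ other vectors $Ax^{(j)}$, with non-zero coefficients. The corresponding combinations of the $x^{(j)}$ are $k$-sparse. Together with $x^{(0)}$, their supports cover all indices.

If a penalty satisfies (17) with $c>0$, Lemma 3 thus applies and gives
$$\liminf_{t\to\infty}\psi(tx^{(0)})/\phi(t)\geqslant M\lambda.$$
Since $L$ divides $k$, the columns of $A^{[k]}$ on the support of $x^{(0)}$ are orthonormal. So (17) gives $\psi(tx^{(0)})\leqslant(L\lambda/c)\,\phi(ct/\lambda)$. It follows that $L/c\geqslant M$. □

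For $k=M$ on the uniform grid, this is Theorem 3. For $k=\lceil M/2\rceil$ the constant exceeds $1/2$, for all $M$ and $N$.

### E. Earlier penalties

The penalty of [1] and the GMC penalty have the form $\|x\|_1-h(x)$, where $h$ depends only on $Bx$. Their convexity conditions imply that $Bx=0$ whenever $Ax=0$. Hence $h$ depends only on $Ax$.

In the real case the same is true of *every* differentiable $h\geqslant0$ for which $F$ is convex. Indeed, let $Ad=0$. Since $s\mapsto\|x+sd\|_1$ is piecewise affine, $s\mapsto h(x+sd)$ is piecewise concave. Being differentiable, it is concave on $\mathbb R$. Being bounded below, it is constant.

**Proposition 2.** *Let $\psi(x)=\|x\|_1-h(x)$ be non-negative, where $h$ depends only on $Ax$.*

1. *Suppose that $N>M\geqslant2$ and the columns of $A$ have unit norm and are in general position. Then there are an $M$-sparse vector $z$ and a constant $c'>0$ with $\psi(tz)\geqslant c't$ for all $t>0$.*
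2. *Suppose that $A=A^{[M]}$ on the uniform grid with $N\geqslant2.5M$. Then $z=e_0-e^{-\mathrm i\pi(M-1)/N}e_1$ satisfies $\psi(tz)\geqslant0.4\,t$ for all $t>0$.*

*In both cases, $tz$ is not a minimizer of $F$ for any $y$ or $t>0$.*

*Proof.* If $Aw=Az$, then
$$\psi(tz)=\psi(tw)+t\,(\|z\|_1-\|w\|_1).$$
So all claims follow once we find such a $w$ with sufficiently small $\ell_1$ norm.

In item 1, let $w=e_1$ and let $z$ represent $a_1$ by $M$ other columns. The strict triangle inequality gives $\|z\|_1>1$.

For item 2 we use a familiar argument for spikes of opposite sign (cf. [17]). By duality, the least value of $\|w\|_1$ is the maximum of $\operatorname{Re}v^{\mathsf H}Az$ subject to $\|A^{\mathsf H}v\|_\infty\leqslant1$. For such a $v$, set $d=(M-1)/2$ and
$$g(\theta)=M^{-1/2}\sum_{l=0}^{M-1}v_l\,e^{\mathrm i(d-l)\theta}.$$
Then $|g|\leqslant1$ at all multiples of $2\pi/N$, and $|v^{\mathsf H}Az|=|g(0)-g(2\pi/N)|$.

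Let $G=\max|g|$ and $s=\pi d/N<\pi/5$. The frequencies of $g$ lie in $[-d,d]$, so Bernstein's inequality gives $|g'|\leqslant dG$ and $|g''|\leqslant d^2G$. Multiply $g$ by a unimodular constant so that it equals $G$ at some point. Expanding $\operatorname{Re}g$ there and evaluating at the nearest grid point gives $G(1-s^2/2)\leqslant1$. Therefore
$$|g(0)-g(2\pi/N)|\leqslant2sG\leqslant\frac{2s}{1-s^2/2}<1.6,$$
whereas $\|z\|_1=2$. □

For slowly varying $\phi$, these penalties thus violate (16) in the setting of item 1, and violate (17) with $k\geqslant2$ in the setting of item 2. This holds for every $c>0$ and every admissible $B$.

### F. Remark

The new penalties are not pointwise smaller than GMC in general. Under the hypotheses of Theorem 3(2), Lemma 3 shows that slow growth on all independent supports forces comparatively large values along the coordinate axes.

That cost comes from (2). Take the MC penalty and replace $c_A$ by $1$ in (15). Condition (11) still holds, so $F$ remains convex, and the penalty becomes
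$$\psi^\circ(x)=\max_{0\leqslant t\leqslant1}\Big\{t\|x\|_1-\frac{t^2}{2\lambda}\|Ax\|_2^2\Big\}.$$
This is the *least* penalty that makes $F$ convex, vanishes and is tangent to the $\ell_1$ norm at zero, and is non-decreasing along rays. For any such $\psi$ and $0\leqslant t\leqslant1$, monotonicity and convexity along the ray give
$$\psi(x)\geqslant\psi(tx)\geqslant t\|x\|_1-t^2\|Ax\|_2^2/(2\lambda).$$
For this class of penalties, $\psi^\circ$ realizes the lower bound function left hypothetical in [1, eq. (57)].

## V. Minimization

In this section $\phi$ is the MC penalty, so $\psi=\Psi_{1/\lambda}$. We assume (11).

### A. Semidefinite formulation

For Hermitian $D$, the maximum of $\operatorname{tr}(WD)$ over $0\preccurlyeq W\preccurlyeq I$ is the sum of the positive eigenvalues of $D$. This also equals the least trace of a matrix dominating both $0$ and $D$. Lemma 2 therefore gives

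$$F(x)=\tfrac12\|y-Ax\|_2^2-\tfrac12\|H(x)\|_F^2+\tfrac12\inf_{t>0,\,Y}\Big\{\lambda\sum_n\frac{|x_n|^2}{t_n}+\operatorname{tr}Y\Big\},$$

where $Y$ is subject to

$$Y\succcurlyeq\lambda\,U\operatorname{diag}(t)U^{\mathsf H},\qquad\begin{bmatrix}Y&H(x)\\H(x)^{\mathsf H}&I\end{bmatrix}\succcurlyeq0.$$

The first two terms of $F$ form a convex quadratic. Minimizing over $(x,t,Y)$ is thus a semidefinite program with $O(N+L^2)$ variables. For the penalties of Theorems 3 and 4, its size is polynomial in $M$ and $N$, whatever the value of $k$.

### B. Optimality of the least-squares solution

The penalty (15) depends on $x$ only through $\|x\|_1$ and $Ax$, and we make no recovery claim for it. When $U$ has more rows, the penalty can remove shrinkage bias exactly.

**Proposition 3.** *Let $S$ have $s$ elements, $0<s<N$. Suppose that*
$$\sigma_U=\sqrt{\kappa(U,S)},\qquad\sigma_V=\sqrt{\kappa(V,S)},\qquad\delta=\min_{n\notin S}\operatorname{dist}(u_n,\operatorname{range}U_S)$$
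*are positive. Let $x^\circ$ minimize $\|y-Ax\|_2$ over vectors supported in $S$, and let $f=y-Ax^\circ$. If*

$$\min_{n\in S}|x_n^\circ|\geqslant\frac{2\alpha s\lambda}{\delta\,\sigma_U\sigma_V^3},\qquad\max_{n\notin S}|a_n^{\mathsf H}f|<\frac{\lambda\delta}2, \tag{18}$$

*then $x^\circ$ is the unique minimizer of $F$.*

*Proof.* For $L\times s$ matrices $R$ with columns $r_n$, $n\in S$, let
$$J(R)=\sum_{n\in S}\|r_n\|_2-\frac1{2\lambda}\|RV_S^{\mathsf T}\|_F^2.$$
Since $\sigma_V>0$, a maximizer $R$ exists. After multiplying it on the left by a unitary matrix, we may assume that its columns lie in the range of $U_S$.

Set $Z=RV_S^{\mathsf T}/\lambda$. The gradient of the subtracted term with respect to $r_n$ is $Z\bar v_n$. No $r_n$ is zero, since otherwise moving it in one of two opposite directions would increase $J$. Stationarity therefore gives $Z\bar v_n=r_n/\|r_n\|_2$ for $n\in S$. So $Z\bar V_S$ has unit columns. From $R=\lambda Z\bar V_S(V_S^{\mathsf T}\bar V_S)^{-1}$ we get
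$$\|R\|_2\leqslant\lambda\sqrt s/\sigma_V^2,\qquad\|Z\|_2\leqslant\sqrt s/\sigma_V.$$

Let $X=\operatorname{diag}(x_S^\circ)$ and $C_0=RX^{-1}U_S^+$, where $U_S^+$ is the pseudo-inverse. By (18), and since $\delta\leqslant1$ and $\sigma_V\leqslant\alpha$,

$$\|C_0\|_2\leqslant\frac{\delta\sigma_V}{2\alpha\sqrt s}\leqslant\frac12. \tag{19}$$

Let $\Pi$ be the orthogonal projector onto the complement of the range of $U_S$. The matrices $C_0$ and $\Pi$ act on orthogonal subspaces, so $C=C_0+\Pi$ is a contraction.

Let $F_C\leqslant F$ be the function obtained by fixing this $C$ in (6). At $x^\circ$, the expression in (6) for any contraction $C'$ equals $J(C'U_SX)$. Since $CU_SX=R$, we have $F_C(x^\circ)=F(x^\circ)$ and $CH(x^\circ)=\lambda Z$. Expanding $F_C$ gives

$$F(x^\circ+d)-F(x^\circ)\geqslant\tfrac12\big(\|Ad\|_2^2-\|CH(d)\|_F^2\big)+\sum_nD_n, \tag{20}$$

where, with $g_n=(Z\bar v_n)^{\mathsf H}Cu_n$,
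$$D_n=\lambda\|Cu_n\|_2\big(|x_n^\circ+d_n|-|x_n^\circ|\big)-\operatorname{Re}\big[(\lambda g_n+f^{\mathsf H}a_n)\,d_n\big].$$

For $n\in S$ we have $f^{\mathsf H}a_n=0$, $Cu_n=r_n/x_n^\circ$ and $g_n=\|r_n\|_2/x_n^\circ$. With $w=d_n/x_n^\circ$, it follows that
$$D_n=\lambda\|r_n\|_2\big(|1+w|-1-\operatorname{Re}w\big)\geqslant0.$$

For $n\notin S$ we have $\|Cu_n\|_2\geqslant\delta$. Also $\Pi Z=0$, so $|g_n|\leqslant\alpha\|Z\|_2\|C_0\|_2\leqslant\delta/2$ by (19). By (18), $D_n>0$ unless $d_n=0$.

The quadratic term in (20) is non-negative by (11). If $d\neq0$ is supported in $S$, then $H(d)\neq0$ and $CH(d)=C_0H(d)$, so this term is positive by (19). Hence (20) is positive for every $d\neq0$. □

We do not claim that the thresholds in (18) are sharp. Some dependence on conditioning is unavoidable for any method in the presence of noise [18].

## VI. Examples

Both examples are analytical.

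*1) Example 1:* The first experiment in [1] uses the $100\times256$ Fourier tight frame. Scale its columns to unit norm, take the MC penalty, and apply Theorem 4 with $k=50$, so that $c=0.51$. For the two-sparse vector $z$ of Proposition 2,
$$\kappa(A^{[50]},\{0,1\})=1-\frac{\sin(50\pi/256)}{50\sin(\pi/256)}>0.0615.$$
Hence (17) gives $\psi(tz)\leqslant32\lambda$ for all $t$. The penalty of [1] and the GMC penalty are both at least $0.4\,t$ there.

Any 51 columns of $U$ and any 50 columns of $V$ are independent. So if $y=Ax$ and $x$ has at most 50 non-zero entries, Proposition 3 shows that $x$ is the unique minimizer of $F$ for all sufficiently small $\lambda$. The two earlier penalties cannot return even $z$.

*2) Example 2:* The gain in Theorem 4 does not extend to all tight frames. For $M\geqslant2$, let the columns of $A$ be $e_1\in\mathbb R^M$ and
$$\frac{e_1\pm\sqrt{2M-1}\;e_j}{\sqrt{2M}},\qquad2\leqslant j\leqslant M.$$
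They have unit norm, and $AA^{\mathsf T}=\frac{2M-1}MI$. Each of the $M-1$ pairs represents the first column, and the pairs cover all other indices. For slowly varying $\phi$, the proof of Theorem 3(2) then shows that $c_A=1/M$ cannot be increased, even if (16) is required only of two-sparse vectors.

## VII. Conclusion

Convexity of the objective function and the lower bound of [1] are compatible with a separable upper bound for every non-zero matrix. For slowly varying $\phi$, the constants we obtain are optimal for wide matrices with unit-norm columns in general position, and for Fourier tight frames under a divisibility condition. Subtracting a function of $Ax$ from the $\ell_1$ norm cannot in general achieve such bounds.

Three questions remain open here: the best Fourier constant without the divisibility condition, good pairs $(U,V)$ for other structured frames, and first-order algorithms as inexpensive as iterative thresholding.
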